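# A SHORT CONVERGENCE PROOF FOR MODIFIED POLICY ITERATION WITH A SUBOPTIMALITY TEST IN FINITE DISCOUNTED SEMI-MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of Ohno's convergence theorem for modified policy iteration with the suboptimality test of Hastings and Mello type. For a discounted semi-Markov decision process with finitely many states and actions, the theorem states that the algorithm stops from any starting vector and for any positive tolerance. Its last policy is either the unique optimal policy or optimal within a computed error, and a unique optimal policy is found when the tolerance is small enough. The proof lists the vectors produced by all improvement and evaluation steps in one sequence. After the last elimination of an action, this sequence is bounded and its upward increments are summable, so it converges. No estimate of its distance from the minimum cost is needed for this step. The error bounds used by the algorithm are all derived from one elementary lemma.

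## 1. Introduction

Modified policy iteration solves a discounted decision process by alternating one policy improvement with finitely many evaluation steps. It was introduced by van Nunen [13] and by Puterman and Shin [11]. Its cost can be reduced by discarding actions which provably are not optimal. MacQueen [6] and Hastings and Mello [5] have given such tests for successive approximations, and Ohno [8] and Puterman and Shin [12] have given tests for modified policy iteration. The main theorem of Ohno [8, Theorem 4] asserts finite termination and correctness of his algorithm for semi-Markov processes and arbitrary starting vectors.

The difficulty is that the iterates need not be monotone, and one iteration need not be a contraction in any norm [15, Proposition 1]. For the iteration without a test, convergence from an arbitrary vector goes back to van Nunen [14]. The proofs known to us take one of two routes.

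The first route bounds the Bellman residual from above and then converts this bound into two-sided estimates of the distance from the minimum cost. Ohno [8] proceeds in this way through several nested inductions. Later analyses of this kind are due to Canbolat and Rothblum [3], Scherrer et al. [15] and Bertsekas [2, Section 2.5.1].

The second route, which is the shorter one, first treats starting vectors for which the iterates are monotone [10, Section 6.5]. A general starting vector is then reduced to this case by adding a large constant and checking that the policies do not change. The reduction requires a common discount factor, so a semi-Markov process must first be converted to one which has it. The work closest to ours is Bertsekas [1, Section 3]. There, monotonicity is derived from the fact that each new policy is no worse than its predecessor at the current vector. A condition on the starting vector is assumed, and it is removed by the shift for Markov processes with a common discount factor.

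The purpose of this paper is to prove Ohno's theorem with neither the distance estimates of the first route nor the reduction of the second. Let $x^0,x^1,\dots$ be the vectors produced by the individual steps, improvement and evaluation alike. Once eliminations have ceased, they satisfy

$$x^{t+1}-x^t\le Q_t\,(x^t-x^{t-1}),$$

where $Q_t$ is nonnegative with row sums at most $\beta<1$. This inequality is a one-step form of the residual estimate in [8, (3.31)] and [15, Lemma 1]. Our observation is that it already finishes the proof, because a bounded sequence with summable upward increments converges. The stopping rule depends only on differences of neighbouring iterates, so it must eventually be satisfied.

Section 2 states the model and an elementary lemma. Section 3 describes the algorithm and proves that its answer is correct whenever it stops. Section 4 proves that it stops. The only result used without proof is the existence of an optimal stationary policy.

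## 2. Discounted Semi-Markov Decision Processes

Let $I=\{1,\dots,N\}$ be the set of states and $K_i$ the finite nonempty set of actions in state $i$. Action $k\in K_i$ has expected discounted cost $r_{ik}$ and discounted transition probabilities $q_{ij}(k)\ge0$. As in [8], it is assumed that

$$\alpha_i(k)=\sum_{j\in I}q_{ij}(k)<1\qquad(i\in I,\ k\in K_i).$$

Let $\gamma$ and $\beta$ be the smallest and the largest of the numbers $\alpha_i(k)$. Inequalities between vectors are componentwise, $e=(1,\dots,1)$, and $\|\cdot\|$ is the maximum norm.

A *policy* will mean a stationary policy, that is, an element $f$ of $F=\prod_i K_i$. Let $r(f)=(r_{if_i})$ and $Q(f)=(q_{ij}(f_i))$. The operator

$$T(f)x=r(f)+Q(f)x$$

is monotone, and its unique fixed point $v(f)$ is the expected total cost of $f$. It is known [4] that some $f^*\in F$ satisfies $v(f^*)\le v(f)$ for all $f\in F$, and that $v^*=v(f^*)$ is also the minimum cost over nonstationary policies. A policy $f$ is *optimal* if $v(f)=v^*$, and *$\varepsilon$-optimal* if $v(f)\le v^*+\varepsilon e$.

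The following lemma is the standard device behind the bounds of MacQueen [7] and Porteus [9].

**Lemma 1.** Let $P$ be a nonnegative $N\times N$ matrix with row sums in $[p,\bar p]$, and let $s$ be real.

(i) If $y\le se$, then $Py\le\max\{ps,\bar ps\}\,e$.

(ii) Let $0\le p\le\bar p<1$, and let $z$ be the fixed point of $Sx=c+Px$. If $Sx-x\le se$, then

$$z-x\le\max\Big\{\frac{s}{1-p},\frac{s}{1-\bar p}\Big\}\,e.$$

Both statements remain true with the vector inequalities reversed and max replaced by min.

**Proof:** Statement (i) follows from $Py\le sPe$. For (ii), write $z-x=(I-P)^{-1}(Sx-x)$ and apply (i) to $(I-P)^{-1}=\sum_{j\ge0}P^j$. This matrix is nonnegative and has row sums between $1/(1-p)$ and $1/(1-\bar p)$. The reversed statements follow by changing signs. ∎

## 3. Modified Policy Iteration Algorithm with a Suboptimality Test

Fix an integer $m\ge0$. Iteration $n$ starts from a vector $v^{n-1}$ and a set $F^{n-1}=\prod_iK_i^{n-1}$ of policies not yet eliminated. By minimizing in each state, it chooses $f^n\in F^{n-1}$ such that

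$$w^n=T(f^n)v^{n-1}\le T(f)v^{n-1}\quad\text{for all }f\in F^{n-1},\tag{3.1}$$

and then computes

$$v^n=T(f^n)^m w^n.\tag{3.2}$$

Let $\Delta_n$ and $\nabla_n$ be the largest and the smallest component of $v^n-v^{n-1}$. Let $a_n$ and $b_n$ be the largest and the smallest component of $w^n-v^n$. With $\theta$ and $\lambda$ ranging over $\{\gamma,\beta\}$, put

$$\eta_n=\min_{\theta,\lambda}\frac{\theta\nabla_n+b_n}{1-\lambda},\qquad
\xi_n'=\max_{\theta,\lambda}\frac{\theta\Delta_n+a_n}{1-\lambda},\qquad
\xi_n''=\max_{\theta}\frac{-\theta^m b_n}{1-\theta^m},\tag{3.3}$$

where $\xi_n''=+\infty$ if $m=0$. Finally, put

$$\xi_n=\min\{\xi_n',\xi_n''\},\qquad \ell^n=v^n+\eta_ne,\qquad u^n=v^n+\xi_ne.$$

The numbers $\xi_n$ and $\eta_n$ are those of [8, (3.9), (3.10)]. The next theorem gives Ohno's bounds for $v^*$, and shows that the upper bound also holds for the cost of the current policy.

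**Theorem 1.** If $F^{n-1}$ contains an optimal policy, then

$$\ell^n\le v^*\le v(f^n)\le u^n.\tag{3.4}$$

**Proof:** For every $f\in F$,

$$T(f)v^n-v^n=Q(f)(v^n-v^{n-1})+\big(T(f)v^{n-1}-v^n\big).$$

If $f\in F^{n-1}$ is optimal, the last term is at least $w^n-v^n\ge b_ne$ by (3.1). Lemma 1(i) bounds the right side from below by $(\min_\theta\theta\nabla_n+b_n)e$, and Lemma 1(ii) gives $v^*-v^n\ge\eta_ne$.

If $f=f^n$, the last term equals $w^n-v^n\le a_ne$. The same two steps give $v(f^n)-v^n\le\xi_n'e$.

For $m\ge1$, the operator $S=T(f^n)^m$ has fixed point $v(f^n)$, and its matrix has row sums in $[\gamma^m,\beta^m]$. By (3.2) and Lemma 1(i),

$$Sv^n-v^n=Q(f^n)^m(v^n-w^n)\le se,\qquad s=\max_\theta(-\theta^mb_n).$$

Lemma 1(ii) gives $v(f^n)-v^n\le\max_\lambda\{s/(1-\lambda^m)\}e=\xi_n''e$. The last equality holds because all the maxima involved are attained at $\beta$ if $b_n\le0$, and at $\gamma$ if $b_n>0$. ∎

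Ohno's algorithm can now be stated.

**Basic Algorithm:**

*Step 1:* Choose a vector $v^0$, an integer $m\ge0$ and a tolerance $\varepsilon\ge0$. Put $K_i^0=K_i$, $\ell^0=v^0$ and $u^0=Me$, where $M$ is so large that $T(f)v^0\le Me$ for all $f\in F$. Put $n=1$.

*Step 2:* Determine $f^n$ and $w^n$ by (3.1), and put

$$K_i^n=\Big\{k\in K_i^{n-1};\ r_{ik}+\sum_{j\in I}q_{ij}(k)\ell_j^{n-1}\le u_i^{n-1}\Big\}\qquad(i\in I).\tag{3.5}$$

If $F^n=\{f^n\}$, go to Step 5.

*Step 3:* Compute $v^n$ by (3.2), applying $T(f^n)$ $m$ times.

*Step 4:* If $\xi_n-\eta_n\ge2\varepsilon$, increase $n$ by one and return to Step 2. Otherwise stop, and return $f^n$ together with

$$v=\frac{\ell^n+u^n}{2},\qquad \varepsilon_n=\varepsilon-\min_{i\in I}\frac{\delta_n}{1-\alpha_i(f_i^n)},\tag{3.6}$$

where $\delta_n$ is the smallest component of $v-T(f^n)v$.

*Step 5:* Stop and return $f^n$.

Test (3.5) is [8, (3.23)] with the term $\alpha_i(k)\eta_{n-1}$ moved to the left, and (3.6) is [8, (3.26)–(3.28)]. Ties in (3.1) may be broken by any rule, including that of [8]. Ohno's Step 5 also reports an estimate of $v^*$, which plays no part in his convergence theorem and is omitted here. In vector form, (3.5) reads

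$$F^{n+1}=\{f\in F^n;\ T(f)\ell^n\le u^n\}.\tag{3.7}$$

**Theorem 2.** No optimal policy is ever eliminated, so (3.4) holds whenever Step 4 is reached. Moreover:

(i) If the algorithm stops at Step 5, then $f^n$ is the unique optimal policy.

(ii) If it stops at Step 4, then $\|v-v^*\|<\varepsilon$, the policy $f^n$ is $\varepsilon_n$-optimal, and $\|v(f^n)-v^*\|<2\varepsilon$.

**Proof:** Let $f^*$ be optimal. The choice of $M$ gives $f^*\in F^1=F$. If $f^*\in F^n\subset F^{n-1}$, then (3.4) holds, and hence

$$T(f^*)\ell^n\le T(f^*)v^*=v^*\le u^n.$$

Thus $f^*\in F^{n+1}$ by (3.7). Induction proves the first assertion, and (i) follows from it.

In case (ii), both $v^*$ and $v(f^n)$ lie between $\ell^n$ and $u^n$, and $\|u^n-\ell^n\|<2\varepsilon$. This gives the two norm estimates. Since $T(f^n)v-v\le-\delta_ne$, Lemma 1(ii), applied with the smallest and the largest row sum of $Q(f^n)$, gives

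$$v(f^n)\le v+(\varepsilon_n-\varepsilon)e\le v^*+\varepsilon_ne.\qquad∎$$

## 4. Convergence of the Basic Algorithm

The following lemma is the main step. It involves neither minimization nor $v^*$, and $x^0$ is arbitrary.

**Lemma 2.** Let $x^{t+1}=T(g^t)x^t$ for $t\ge0$, where the policies $g^t$ satisfy

$$T(g^t)x^t\le T(g^{t-1})x^t\qquad(t\ge1).\tag{4.1}$$

Then $\{x^t\}$ converges.

**Proof:** By (4.1),

$$x^{t+1}-x^t\le T(g^{t-1})x^t-T(g^{t-1})x^{t-1}=Q(g^{t-1})(x^t-x^{t-1}).$$

Hence $x^{t+1}-x^t\le C\beta^te$ with $C=\|x^1-x^0\|$. In other words, the sequence

$$z^t=x^t+\frac{C\beta^t}{1-\beta}\,e$$

is nonincreasing. It is bounded, because $\|x^{t+1}\|\le\max_{i,k}|r_{ik}|+\beta\|x^t\|$. Therefore $z^t$ converges, and so does $x^t$. ∎

Parts (i) and (ii) of the next theorem contain Theorem 4 of [8]. Part (iii) is the form in which the assertion on unique optimal policies is argued there.

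**Theorem 3.** Let the starting vector $v^0$ and the integer $m\ge0$ be arbitrary.

(i) For every $\varepsilon>0$, the basic algorithm stops after finitely many iterations. Its last policy is either the unique optimal policy or an $\varepsilon_n$-optimal policy.

(ii) There is an $\varepsilon^*>0$, depending only on the process, such that the last policy is optimal whenever $0<\varepsilon\le\varepsilon^*$. In particular, a unique optimal policy is then found in finitely many iterations.

(iii) If the optimal policy is unique and $\varepsilon=0$, the algorithm stops at Step 5 after finitely many iterations.

**Proof:** Consider a run which never stops. The finite sets $F^n$ are nested, so they equal a fixed set $F^\infty$ for all $n\ge n_0$. Starting from $x^0=v^{n_0}$, list the vectors computed in Steps 2 and 3 in the order in which they arise. Let $g^t$ be the policy used to compute $x^{t+1}$ from $x^t$.

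Within an iteration $g^t=g^{t-1}$, so (4.1) is trivial. On passing from iteration $n>n_0$ to iteration $n+1$, condition (4.1) reads

$$T(f^{n+1})v^n\le T(f^n)v^n.$$

This holds by (3.1), because $f^n\in F^{n-1}=F^n$. By Lemma 2, the subsequences $v^n$ and $w^n$ have a common limit, so $\Delta_n,\nabla_n,a_n,b_n\to0$. Since $\eta_n\le\xi_n\le\xi_n'$ by (3.4), formula (3.3) gives

$$\xi_n\to0,\qquad\eta_n\to0.\tag{4.2}$$

(i) If $\varepsilon>0$, then (4.2) forces a stop at Step 4, a contradiction. Thus every run is finite, and Theorem 2 describes its last policy.

(ii) Let $2\varepsilon^*$ be the minimum of $\|v(f)-v^*\|$ over the finitely many nonoptimal policies, or any positive number if there are none. By Theorem 2, the last policy satisfies $\|v(f^n)-v^*\|<2\varepsilon^*$, so it is optimal.

(iii) With $\varepsilon=0$ there is no stop at Step 4, since $\xi_n\ge\eta_n$. Suppose that there is no stop at Step 5 either. By (3.4) and (4.2), both $\ell^n$ and $u^n$ tend to $v^*$. Letting $n\to\infty$ in (3.7) shows that each $f\in F^\infty$ satisfies $T(f)v^*\le v^*$. Lemma 1(ii) with $s=0$ then gives $v(f)\le v^*$. Hence $F^\infty$ consists of the unique optimal policy. For $n>n_0$ this means $F^n=\{f^n\}$, so Step 5 is reached, a contradiction. ∎

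The following remarks are not needed for Theorem 3.

**Remark 1.** Part (ii) is not obtained from (iii) merely by taking $\varepsilon$ small. Consider one state with two actions of costs $0$ and $1$, both having $q_{11}(k)=1/2$, and let $v^0=0$. Then $\xi_1=\eta_1=0$, so for every $\varepsilon>0$ the algorithm stops at Step 4 before anything is eliminated. The inequality $v(f^n)\le u^n$ in (3.4) is what covers such stops.

**Remark 2.** The proof remains valid if $m$ is replaced by any sequence of nonnegative integers $m_n$. It also does not use the assertion, made in [8], that the iterates with and without elimination coincide.

**Remark 3.** When $v^{n-1}\ge w^n\ge v^n\ge v^*$, Ohno allows Step 4 to use instead

$$\hat\xi_n=\min\Big\{\frac{\gamma^mb_n}{1-\gamma^m},\frac{\gamma\Delta_n+a_n}{1-\gamma}\Big\},\qquad
\hat\eta_n=\frac{\beta\nabla_n+b_n}{1-\beta},$$

where the first entry of the minimum is dropped if $m=0$. This option is also covered. In this situation $\nabla_n\le\Delta_n\le0\le b_n$, and (3.4) gives $\eta_n\le0$. Hence $\hat\eta_n=\eta_n$. Also $\xi_n\le0$, through $\xi_n''$ if $m\ge1$ and through $a_n=0$ if $m=0$. Each entry defining $\hat\xi_n$ is either nonnegative or equal to $\xi_n'$, so $\hat\xi_n\ge\xi_n$. Thus (3.4) holds for the new constants, and they tend to zero with $\Delta_n,\nabla_n,a_n,b_n$. Theorems 2 and 3 use no other property of the constants.

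**Remark 4.** The geometric convergence obtained in the course of Ohno's proof can also be recovered. Ignore the stopping rules and take $x^t$ as in the proof of Theorem 3, so that $z^t$ decreases to $v^*$. Put

$$h_t=\max\{0,\max_i(x_i^t-v_i^*)\},\qquad E_t=h_t+\frac{C\beta^t}{1-\beta}.$$

Since $z^t\ge v^*$, we have $\|x^t-v^*\|\le E_t$. Since $h_{t+1}\le h_t+C\beta^t$, the sequence $E_t$ is nonincreasing. At an improvement step, $x^{t+1}\le T(f^*)x^t$ for an optimal $f^*$, which gives $h_{t+1}\le\beta h_t$ and $E_{t+1}\le\beta E_t$. Therefore $\|v^n-v^*\|$ and $\|w^n-v^*\|$ are $O(\beta^n)$.

## 5. Concluding Remarks

This paper has proved Ohno's convergence theorem for finite discounted semi-Markov decision processes, including the bounds and the test on which it depends. The algorithm, the bounds for $v^*$ and the error $\varepsilon_n$ are Ohno's. The contribution lies in the proof, and chiefly in Lemma 2, which replaces the chain of estimates (3.31)–(3.38) of [8].

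The correction $C\beta^te/(1-\beta)$ in that lemma is related to the constant shift used in [1]. Here it is added only to the finished sequence and is never fed back into the algorithm. Consequently there is no second run to compare with the first, no need to show that policies and eliminations are unaffected by a shift, and no conversion to a common discount factor. Unlike the first route described in Section 1, the argument proves convergence without identifying the limit or comparing the iterates with successive approximations. The ingredients of Lemma 2 are classical, but we have not found this direct use of them in the literature.

## References

[1] Bertsekas, D.P.: Multiagent Value Iteration Algorithms in Dynamic Programming and Reinforcement Learning, arXiv:2005.01627, 2020.

[2] Bertsekas, D.P.: *Abstract Dynamic Programming*, 3rd ed., Athena Scientific, Belmont, 2022.

[3] Canbolat, P.G., and Rothblum, U.G.: (Approximate) Iterated Successive Approximations Algorithm for Sequential Decision Processes, *Annals of Operations Research*, Vol.208 (2013), 309-320.

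[4] Denardo, E.V.: Contraction Mappings in the Theory Underlying Dynamic Programming, *SIAM Review*, Vol.9 (1967), 165-177.

[5] Hastings, N.A.J., and Mello, J.M.C.: Tests for Suboptimal Actions in Discounted Markov Programming, *Management Science*, Vol.19 (1973), 1019-1022.

[6] MacQueen, J.: A Test for Suboptimal Actions in Markovian Decision Problems, *Operations Research*, Vol.15 (1967), 559-561.

[7] MacQueen, J.: A Modified Dynamic Programming Method for Markovian Decision Problems, *Journal of Mathematical Analysis and Applications*, Vol.14 (1966), 38-43.

[8] Ohno, K.: A Unified Approach to Algorithms with a Suboptimality Test in Discounted Semi-Markov Decision Processes, *Journal of the Operations Research Society of Japan*, Vol.24, No.4 (1981).

[9] Porteus, E.L.: Some Bounds for Discounted Sequential Decision Processes, *Management Science*, Vol.18 (1971), 7-11.

[10] Puterman, M.L.: *Markov Decision Processes: Discrete Stochastic Dynamic Programming*, Wiley, New York, 1994.

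[11] Puterman, M.L., and Shin, M.C.: Modified Policy Iteration Algorithms for Discounted Markov Decision Problems, *Management Science*, Vol.24 (1978), 1127-1137.

[12] Puterman, M.L., and Shin, M.C.: Action Elimination Procedures for Modified Policy Iteration Algorithms, *Operations Research*, Vol.30 (1982), 301-318.

[13] Van Nunen, J.A.E.E.: A Set of Successive Approximation Methods for Discounted Markovian Decision Problems, *Zeitschrift für Operations Research*, Vol.20 (1976), 203-208.

[14] Van Nunen, J.A.E.E.: *Contracting Markov Decision Processes*, Mathematical Centre Tracts 71, Amsterdam, 1976.

[15] Scherrer, B., Gabillon, V., Ghavamzadeh, M., and Geist, M.: Approximate Modified Policy Iteration, *Proceedings of the 29th International Conference on Machine Learning*, 2012; arXiv:1205.3054.
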